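\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Effective Depth and the Critical Weight Norm\\ of Sigmoidal Networks with Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Zhou stated a bound of order $(B\sqrt q)^k/\sqrt n$ on the dropout Rademacher complexity of networks with $k$ hidden layers, where $n$ is the sample size, $B$ bounds the $L_1$-norm of each unit's weights, and $q$ is the probability of keeping a connection. We determine how far it can be improved for bias-free networks with tanh-like activations, fixed $q\in(0,1)$ and $B>1$, and worst-case inputs. For every width $m$ with $\ln(2m)<n$, we prove an upper bound in which the depth stops counting after about $\log_{1/q}(n/\ln(2m))$ layers. It is optimal up to constants when $m$ exceeds a fixed polynomial in $n$ and $k\le\exp(m^{1/20})$. Hence the complexity vanishes uniformly in the depth as $n/\ln(2m)\to\infty$ whenever $qB\le1$, whereas the original bound needs $qB^2\le1$, and for these wide networks the threshold is exact. For $qB<1<qB^2$ we find the largest complexity over all depths at every width, up to logarithmic factors. Our lower bounds also show that the original bound does not hold as stated.
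\end{abstract}

Norm-based generalization bounds for deep networks usually contain a product of weight norms, with one factor for each layer. Once these factors exceed one, the bounds deteriorate exponentially with the depth. It is natural to ask whether a regularization method can stop this growth.

Dropout \cite{HSKSS12} is a candidate, since it removes part of the signal in every layer. Gao and Zhou \cite{GZ16} analyzed it through a Rademacher complexity in which each example carries its own random mask. For three types of dropout, and in the normalization of Section~\ref{sec:pre}, their main theorem states that this complexity is at most
\begin{equation}\label{eq:GZ}
\sqrt q\,(B\sqrt q)^k/\sqrt n .
\end{equation}
Thus dropout would control networks of arbitrary depth as long as $B\le q^{-1/2}$. Two of the three activations named in their paper, tanh and the centered sigmoid, saturate, but Eq.~\ref{eq:GZ} makes no use of this property.

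In this paper, we study the combined effect of saturation and dropout. We consider bias-free networks of width $m$ with a sigmoidal activation (Definition~\ref{def:sig}), fix $q\in(0,1)$ and $B>1$, and take the worst case over input distributions in any dimension. Write $B=q^{-b}$ and $\Lambda=\ln(2m)$. For $n>\Lambda$, let $k_*=\lceil\log_{1/q}(n/\Lambda)\rceil$. Our results are as follows.
\begin{itemize}
\item The complexity is $O\big((B\sqrt q)^{\min\{k,k_*\}}\sqrt{\Lambda/n}\big)$. It is also $O(1)$, and it is $O(\min\{k,k_*\}^{-1/2})$ when $qB=1$ (Theorem~\ref{thm:upper}).
\item The minimum of these bounds is the exact order when $m$ is large, $m\ge n^{2\max\{1,b\}}$ and $k\le\exp(m^{1/20})$ (Theorem~\ref{thm:wide}). For $k\ge k_*$ this order is
\[
(\Lambda/n)^{1-b}\ \text{ if } qB<1,\qquad k_*^{-1/2}\ \text{ if } qB=1,\qquad 1\ \text{ if } qB>1 .
\]
For deep tanh networks with $(\ln n)^2\le\ln m\le n^{o(1)}$, we obtain the leading constants in the last two cases (Theorem~\ref{thm:sharp}).
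\item For $1/2<b<1$ and every width, the supremum of the complexity over all depths is
\[
\big(\min\{m,n^b\}^{2b-1}/n\big)^{1/(2b+1)}
\]
up to logarithmic factors (Theorem~\ref{thm:width}). The rate moves from $n^{-1/(2b+1)}$ to $n^{-(1-b)}$ as the network widens.
\end{itemize}

\subsection*{Related Work}
The closest work is \cite{GZ16}, whose model and complexity measure we use. Other generalization bounds for dropout appear in \cite{McA13,WZZLF13,ZW18,MZGW18}. Arora et al.\ \cite{ABMS21} gave upper and lower Rademacher bounds for ReLU networks with one hidden layer and a bounded dropout regularizer. We know of no published lower bound for the deep classes of \cite{GZ16}.

Without dropout, norm-based bounds were developed in \cite{Bar98,NTS15,BFT17}. The depth-independent bounds of Golowich et al.\ \cite{GRS18} treat the product of the norms as bounded. In the range of our Theorem~\ref{thm:width} that product diverges, even after each factor is multiplied by $\sqrt q$.

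Other effects of noise on depth are known. Fathollah Pour and Ashtiani \cite{FA22,FA23} controlled sigmoid networks through additive Gaussian noise, with bounds that grow with the number of weights. Schoenholz et al.\ \cite{SGGS17} found that dropout limits signal propagation when the weights are random. Devlin and Sanders \cite{DS25} studied when dropout disconnects the input from the output. This eventually happens at any fixed width, so a depth-independent lower bound needs some upper limit on the depth. Our proofs borrow tools from concentration of measure \cite{BLM13}, random polytopes \cite{LPRT05} and covering numbers \cite{Zha02,BFT17}, as indicated where they are used.

Section~\ref{sec:pre} fixes the model and collects known inequalities. Section~\ref{sec:general} gives the general upper bound and a tree construction for lower bounds. Section~\ref{sec:types} treats wide networks and then networks of arbitrary width. Section~\ref{sec:con} closes with open questions.

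\section{Preliminaries}\label{sec:pre}
Write $[n]=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. The network is fully connected and has $k\ge1$ hidden layers of $m$ units. We count \emph{levels} from the output: level $0$ is the output unit, levels $1,\ldots,k$ are hidden, and level $k+1$ consists of the coordinates $h_v=x_v$ of an input $\x\in\mathbb R^d$ with $\|\x\|\le1$. A unit $u$ at level $a\le k$ computes
\[
z_u=\sum_{v\text{ at level }a+1}w_{uv}r_{uv}h_v .
\]
A hidden unit outputs $h_u=\sigma(z_u)$, and the output unit gives $f(\w,\x,\rr)=h_u=z_u$. The incoming weights satisfy $\|\w_u\|\le1$ at level $k$ and $\|\w_u\|_1\le B$ at levels $0,\ldots,k-1$.

The masks are built from independent $\mathrm{Bern}(\rho)$ variables. Dropout of units has $r_{uv}=r'_v$, dropout of weights has $r_{uv}=r''_{uv}$, and dropout of both has $r_{uv}=r'_vr''_{uv}$. Put $q=\rho$ for the first two types and $q=\rho^2$ for the third. All results hold for all three types, because we only use the following property: \emph{each $r_{uv}$ is $\mathrm{Bern}(q)$, and the families $(r_{uv})_u$ for different $v$ are independent}. The \emph{masks below level $a$} are those on edges leaving levels $a+1,\ldots,k+1$. The outputs at level $a$ depend on no other masks.

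\begin{definition}\label{def:sig}
An activation $\sigma\colon\mathbb R\to[-1,1]$ is sigmoidal if it is odd, nondecreasing and $1$-Lipschitz, and there are $\kappa,\kappa_0>0$ such that
\[
z-\kappa z^3\le\sigma(z)\le z/\sqrt{1+\kappa_0z^2}\qquad\text{for all }z\ge0 .
\]
\end{definition}
The function $\tanh$ is sigmoidal with $\kappa=1/3$ and $\kappa_0=2/3$. Indeed, the upper bound is equivalent to $(1-z^2/3)\sinh^2z\le z^2$, which follows from $\sinh z\le z\exp(z^2/6)$. The centered sigmoid equals $\frac12\tanh(z/2)$, so it differs only by a rescaling of the weights.

Throughout, $\sigma$ is sigmoidal, $0<q<1$, $B>1$, and
\[
\beta=qB,\qquad b=\ln B/\ln(1/q),\qquad \Lambda=\ln(2m).
\]
The positive constants $c,C,m_0$, their indexed versions, and the constants hidden in $\asymp$ depend only on $q,B,\sigma$. Note that $\sigma(z)\ge c\min\{z,1\}$ for $z\ge0$. When $n>\Lambda$, the integer $k_*\ge1$ is determined by
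\begin{equation}\label{eq:kstar}
q\Lambda<nq^{k_*}\le\Lambda ,
\end{equation}
and we call $t=\min\{k,k_*\}$ the \emph{effective depth}.

Let the inputs $\x_i$ be i.i.d.\ from $\mathcal D$, let the $\rr_i$ be independent masks, and let the $\epsilon_i$ be independent uniform signs. We study the worst-case dropout Rademacher complexity
\[
\Rad(n,k,m)=\sup_{d,\mathcal D}\;E\sup_{\w}\frac1n\sum_{i=1}^n\epsilon_if(\w,\x_i,\rr_i).
\]
An argument $(i)$, as in $h_u(i)$, refers to the $i$th example and its masks. Upper bounds on $\Rad$ give generalization bounds through \cite[Theorem 1]{GZ16}. Lower bounds give actual overfitting: with uniform random labels and the loss $1-yf/B$, every network has expected risk $1$, while the minimum empirical risk has expectation $1-\Rad/B$ in the worst case.

We use the contraction inequality \cite{LT91}: for bounded $A\subset\mathbb R^n$ and $1$-Lipschitz $\phi_i$ with $\phi_i(0)=0$, we have $E\sup_{\y\in A}\sum_i\epsilon_i\phi_i(y_i)\le E\sup_{\y\in A}\sum_i\epsilon_iy_i$. We also need three standard maximal inequalities. All suprema below can be restricted to countable dense sets.

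\begin{lemma}\label{lem:max}
Let $Z_1,\ldots,Z_N$ be random variables with arbitrary dependence.
\begin{enumerate}
\item[(a)] If each $Z_j$ has the form $\sup_g\sum_ig(X_i)$ with independent $X_i$ and $0\le g\le1$, and $EZ_j\le M$, then $E\max_jZ_j\le(\sqrt M+\sqrt{\ln N})^2$.
\item[(b)] If each $Z_j$ has the form $\sup_g\sum_ig(X_i)$ with i.i.d.\ $X_i$, $|g|\le1$, $Eg=0$ and $\sum_iEg(X_i)^2\le M$, and $EZ_j\le V\le M$, then $E\max_jZ_j\le V+\sqrt{6M\ln N}+\ln N$.
\item[(c)] If $Z_j=\sup_{\y\in A_j}\sum_i\epsilon_iy_i$ and $\|\y\|\le R$ on every $A_j$, then $E\max_jZ_j\le\max_jEZ_j+CR\sqrt{\ln(2N)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda>0$ we have $\ln E\exp(\lambda(Z_j-EZ_j))\le v(\exp(\lambda)-\lambda-1)$. This holds with $v=M$ in (a) by the inequality for self-bounding functions \cite[Theorem 6.12]{BLM13}, and with $v=3M$ in (b) by Bousquet's inequality \cite[Theorem 12.5]{BLM13}. Hence $E\max_j(Z_j-EZ_j)\le\sqrt{2v\ln N}+\frac13\ln N$ by \cite[Corollary 2.6]{BLM13}. Part (c) follows from a union bound and $\Pr[Z_j>EZ_j+y]\le\exp(-y^2/(8R^2))$ \cite[Theorem 6.7]{BLM13}.
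\end{proof}

\section{General Rademacher Bounds}\label{sec:general}
Only about $nq^a$ examples keep a given path from level $a$ to the output. We therefore measure level $a$ on a random subsample of this size. With fresh independent $\xi_i\sim\mathrm{Bern}(q^a)$, define for $0\le a\le k$
\[
M_a=\max_{u}E\sup_\w\sum_i\xi_i|h_u(i)|,\qquad
V_a=\max_{u}E\sup_\w\sum_i\epsilon_i\xi_ih_u(i),
\]
where $u$ ranges over level $a$. Then $V_a\le M_a$, and $M_a\le nq^a$ for $a\ge1$. The complexity under $\mathcal D$ is $V_0/n$.

\begin{lemma}\label{lem:mass}
Let $a\in[k]$, let $u$ be at level $a-1$, and let $\xi_i\sim\mathrm{Bern}(q^{a-1})$. Then
\begin{equation}\label{eq:step}
E\sup_\w\sum_i\xi_i|z_u(i)|\le B\big(\sqrt{M_a}+\sqrt\Lambda\big)^2 .
\end{equation}
Consequently, for $0\le a\le s\le k$,
\begin{equation}\label{eq:mass}
M_a\le CB^{s-a}(M_s+\Lambda).
\end{equation}
Eq.~\ref{eq:mass} remains true if $\sigma$ is replaced by $z\mapsto\min\{1,|z|\}$ and the outputs at level $s\ge1$ are replaced by fixed $[0,1]$-valued functions of the masks below level $s$.
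\end{lemma}
\begin{proof}
We have $\sum_i\xi_i|z_u(i)|\le B\max_v\sum_i\xi_ir_{uv}(i)|h_v(i)|$. For each $v$, the products $\xi_ir_{uv}(i)$ are i.i.d.\ $\mathrm{Bern}(q^a)$ and independent of the inputs and of the masks below level $a$. Lemma~\ref{lem:max}(a) gives Eq.~\ref{eq:step}. Thus $\sqrt{M_{a-1}}\le\sqrt B(\sqrt{M_a}+\sqrt\Lambda)$. Iterating, and summing a geometric series with $B>1$, gives Eq.~\ref{eq:mass}. Apart from independence, we used only that hidden outputs lie in $[-1,1]$ and that $|h_u|\le|z_u|$ at levels $0,\ldots,s-1$. This proves the last assertion.
\end{proof}

Define
\[
\Phi(n,k,m)=\min\Big\{(B\sqrt q)^t\sqrt{\Lambda/n},\ \omega_t\Big\},\qquad
\omega_t=\begin{cases}t^{-1/2}&\text{if }\beta=1,\\ 1&\text{otherwise.}\end{cases}
\]
\begin{thm}\label{thm:upper}
For all $k,m\ge1$ and $n>\Lambda$, we have $\Rad(n,k,m)\le C\,\Phi(n,k,m)$.
\end{thm}
Taking the supremum over $k$ gives $C(\Lambda/n)^{\min\{1/2,1-b\}}$ for $\beta<1$ and $Ck_*^{-1/2}$ for $\beta=1$. If $B\sqrt q>1$ and $k>k_*$, the bound is at most $C\sqrt\Lambda\,(B\sqrt q)^{-(k-k_*)}$ times Eq.~\ref{eq:GZ}.

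\begin{proof}
Let $u$ be at level $a-1$. By contraction and the $L_1$ constraint,
\[
E\sup_\w\sum_i\epsilon_i\xi_ih_u(i)\le B\,E\max_{v,\pm}\sup_\w\Big(\pm\sum_i\epsilon_i\xi_ir_{uv}(i)h_v(i)\Big).
\]
Each of the $2m$ suprema has mean at most $V_a$. Since $h_v^2\le|h_v|$, Lemma~\ref{lem:max}(b) applies with $M=M_a$, and
\[
V_{a-1}\le B\big(V_a+\sqrt{6M_a\Lambda}+\Lambda\big).
\]
At level $k$, contraction and the Cauchy--Schwarz inequality give $V_k\le\sqrt{nq^k}$. Eq.~\ref{eq:mass} gives $M_a\le CB^{k-a}(nq^k+\Lambda)$. Therefore, for all $n,k,m$,
\begin{equation}\label{eq:full}
V_0\le B^k\sqrt{nq^k}+C\sum_{a=1}^kB^{(k+a)/2}\sqrt{(nq^k+\Lambda)\Lambda}
\le CB^k\sqrt{(nq^k+\Lambda)\Lambda}.
\end{equation}
For $k\le k_*$ this is at most $CB^t\sqrt{nq^t\Lambda}$ by Eq.~\ref{eq:kstar}. For $k>k_*$ we use instead
\[
V_0\le M_0\le CB^{k_*}(nq^{k_*}+\Lambda)\le CB^t\sqrt{nq^t\Lambda}.
\]
Since also $|f|\le B$, the theorem follows for $\beta\ne1$.

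Now put $\mu_a=M_a/(nq^a)$. Let $\phi$ be a differentiable, concave, nondecreasing majorant of $\sigma$ on $[0,\infty)$. In the definition of $M_{a-1}$, bound $|h_u|$ by a tangent line of $\phi$ evaluated at $|z_u|$, apply Eq.~\ref{eq:step}, and minimize over the tangent lines. This gives $\mu_{a-1}\le\phi\big(\beta(\sqrt{\mu_a}+\sqrt{\Lambda/(nq^a)})^2\big)$ for $a\ge2$. Using $\mu_a\le1$ and Eq.~\ref{eq:kstar}, we obtain
\begin{equation}\label{eq:mf}
\mu_{a-1}\le\phi\big(\beta\mu_a+Cq^{(k_*-a)/2}\big)\quad(2\le a\le t),\qquad
\mu_0\le\beta\mu_1+Cq^{(k_*-1)/2}.
\end{equation}
Let $\beta=1$ and $\phi(z)=z/\sqrt{1+\kappa_0z^2}$. This function is $1$-Lipschitz, is bounded by $\kappa_0^{-1/2}$, and maps $(\kappa_0j)^{-1/2}$ to $(\kappa_0(j+1))^{-1/2}$. Starting from $\mu_s\le\kappa_0^{-1/2}$ and summing the error terms yields
\begin{equation}\label{eq:crit}
\Rad(n,k,m)\le(\kappa_0s)^{-1/2}+Cq^{(k_*-s)/2}\qquad\text{for every }s\in[t].
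\end{equation}
The choice $s=\lceil t/2\rceil$ gives $\Rad\le Ct^{-1/2}$.
\end{proof}

For lower bounds we build a tree below the output. Each leaf is visible to only a few examples, so it can fit their signs. The contributions of the leaves then add up without cancellation, and the branching limits the loss from saturation.

Let $0\le s\le k$, and let $1=P_0\le P_1\le\cdots\le P_s\le m$ be integers, each dividing the next. Fix a tree in the network whose root is the output and whose $P_s$ leaves lie at level $s$. A node of height $j\ge1$, that is, at level $s-j$, has $D_j=P_j/P_{j-1}$ children. It puts weight $B/D_j$ on each child and zero on all other units. Distinct tree edges leave distinct units, so their masks are independent.

For a leaf $v$, let $K_v$ be the set of examples that keep every edge from $v$ to the root. It is independent of the inputs, the signs and the masks below level $s$, and $|K_v|\sim\mathrm{Bin}(n,q^s)$. Call $v$ \emph{light} if $|K_v|\le2nq^s+1$. By Markov's inequality,
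\begin{equation}\label{eq:light}
E\big[|K_v|\,\mathbf 1\{v\text{ is light}\}\big]=nq^s\Pr[\mathrm{Bin}(n-1,q^s)\le2nq^s]\ge nq^s/2 .
\end{equation}

\begin{lemma}\label{lem:tree}
Let $\alpha,\theta>0$. Suppose that the weights of the units at levels $s,\ldots,k$ can be chosen, as functions of the inputs, masks and signs, so that every leaf $v$ satisfies
\[
\epsilon_ih_v(i)\ge0\ \text{ for all }i\in K_v,\qquad
E\,\big|\{i\in K_v\colon\epsilon_ih_v(i)\ge\theta\}\big|\ge\alpha nq^s .
\]
Then the resulting network satisfies
\[
E\,\frac1n\sum_i\epsilon_if(i)\ge\theta\beta^s\Big(\alpha-2\kappa\sum_{j=1}^{s}\gamma_j^2\Big),
\qquad\text{where }\gamma_j=\frac{\theta B^j}{P_j}\sum_{a=0}^jq^aP_a .
\]
\end{lemma}
The hypothesis is preserved when $\theta$ is decreased.

\begin{proof}
Fix $i$. As $\sigma$ is odd, $\epsilon_if(i)$ is the output of the tree with leaf values $\epsilon_ih_v(i)$. This output is nondecreasing in the leaf values and ignores the leaves with $i\notin K_v$. It does not increase if we replace the leaf values by $X_v=\theta\,\mathbf 1\{i\in K_v,\ \epsilon_ih_v(i)\ge\theta\}$.

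For a node $u$ of height $j$, let $Z_u$ count the leaves below $u$ that are joined to it by kept edges, and put $Y_u=\theta B^jZ_u/P_j$. After the replacement, $0\le z_u\le Y_u$, so $h_u\ge z_u-\kappa Y_u^3$. Expanding from the root gives
\[
\epsilon_if(i)\ge\frac{B^s}{P_s}\sum_vX_v-\kappa\sum_{j=1}^{s-1}\frac{B^{s-j}P_j}{P_s}\sum_{u\text{ of height }j}I_uY_u^3 ,
\]
where $I_u$ indicates that the path from $u$ to the root is kept. Averaged over $i$, the first term has mean at least $\alpha\theta\beta^s$. There are $P_s/P_j$ nodes of height $j$, and $I_u$ is independent of $Y_u$. Hence the $j$th subtracted term has mean $\kappa\beta^{s-j}EY_u^3$.

Let $\Gamma=\sum_{a\le j}q^aP_a$, and condition on $p\in\{1,2\}$ given leaves being joined to $u$. At most $pP_a$ leaves have a path that first meets their paths at height $a$, and each of these is joined to $u$ with conditional probability $q^a$. The conditional mean of $Z_u$ is thus at most $p\Gamma$. It follows that $EZ_u^3\le2\Gamma EZ_u^2\le2\Gamma^2EZ_u$. Since $EY_u=\theta\beta^j$, we get $EY_u^3\le2\gamma_j^2\theta\beta^j$, which proves the lemma.
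\end{proof}

\section{Optimal Rates for Different Types of Network}\label{sec:types}
We first consider wide networks, where the masks alone suffice to attain Theorem~\ref{thm:upper}. We then turn to arbitrary width, where the lower bound uses high-dimensional inputs and a stronger upper bound is needed.

\subsection{Wide Network}
\begin{thm}\label{thm:wide}
Suppose that $n>\Lambda$, $m\ge\max\{m_0,n^{2\max\{1,b\}}\}$ and $1\le k\le\exp(m^{1/20})$. Then
\[
\Rad(n,k,m)\asymp\Phi(n,k,m).
\]
The lower bound holds for a distribution concentrated on a single input.
\end{thm}
If $B\sqrt q<1$, Eq.~\ref{eq:GZ} decays exponentially in $k$, whereas the complexity stays at order $(\Lambda/n)^{1-b}$ for $k_*\le k\le\exp(m^{1/20})$. Hence Eq.~\ref{eq:GZ} does not hold as stated, even with an additional factor polynomial in $k$ and $m$. The gap in its proof first appears in \cite[Eq.~16 of the arXiv version]{GZ16}. There a maximum over hidden units is replaced by the first unit, although different units have different masks.

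For the proof, take all inputs and all weight vectors at level $k$ equal to $d^{-1/2}(1,\ldots,1)$. At that level, $z_v$ is an average of $d$ independent $\mathrm{Bern}(q)$ variables. Replacing every such $z_v$ by $q$ changes $f$ by at most $B^k\max_v|z_v-q|$, whose mean tends to zero as $d\to\infty$. It therefore suffices to prove lower bounds for the \emph{constant-input network}, in which every unit at level $k$ outputs $\sigma(q)$.

The next lemma supplies the leaves. Part (a) is a version of the known fact that a random polytope contains a large cube (see \cite{LPRT05}); we include a proof.

\begin{lemma}\label{lem:leaf}
There are constants $c_0,\theta_0>0$ with the following property. In the constant-input network with $m\ge m_0$, fix the signs, a unit $u$ at level $s\le k-1$, and a nonempty set $K\subseteq[n]$. Probabilities refer to the masks below level $s$.
\begin{enumerate}
\item[(a)] Let $s=k-1$ and $|K|\le\sqrt m$. With probability at least $1/2$, some admissible $\w_u$ gives $\epsilon_ih_u(i)\ge c\min\{1,\sqrt{\Lambda/|K|}\}$ for all $i\in K$.
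\item[(b)] Let $|K|\le c_0\ln m$, and reserve two disjoint pools of at least $m^{1/5}$ units at each of the levels $s+1,\ldots,k$. With probability at least $1-2k\exp(-m^{1/10})$, some admissible subnetwork on $u$ and these pools gives $\epsilon_ih_u(i)\ge\theta_0$ for all $i\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $N=|K|$. For $j\le\lfloor m/2\rfloor$ define $\y_j\in[-1,1]^K$ by $y_j(i)=\epsilon_i(r_{u,2j-1}(i)-r_{u,2j}(i))/2$. All entries are i.i.d., symmetric and nondegenerate. The Paley--Zygmund inequality, applied to $\langle\pi,\y_j\rangle^2$, gives $c_1\in(0,1/2]$ such that $\Pr[\langle\pi,\y_j\rangle\ge c_1\|\pi\|]\ge c_1$ for every vector $\pi$.

Split $K$ into $G=\min\{N,\lfloor\ln m/(4\ln(1/c_1))\rfloor\}\ge1$ blocks of size at most $2N/G$, and put $\eta=\frac{c_1}{2}\sqrt{G/(2N)}$. For a probability vector $\pi$, the norms of its restrictions to the blocks sum to at least $\sqrt{G/(2N)}$. Treating the blocks independently gives
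\[
\Pr[\langle\pi,\y_j\rangle\ge2\eta]\ge c_1^G\ge m^{-1/4}.
\]
The simplex has an $\eta$-net in $L_1$ of size at most $(3/\eta)^N\le\exp(C\sqrt m\ln m)$. For a point of the net, all $j$ fail with probability at most $\exp(-\lfloor m/2\rfloor m^{-1/4})$. So with probability at least $1/2$, we have $\max_j\langle\pi,\y_j\rangle\ge\eta$ on the whole simplex. The minimax theorem then gives a probability vector $\lambda$ with $\sum_j\lambda_jy_j(i)\ge\eta$ for all $i\in K$. The weights $w_{u,2j-1}=-w_{u,2j}=B\lambda_j/2$ yield $\epsilon_iz_u(i)\ge B\sigma(q)\eta$, and (a) follows.

(b) Let $c_0=1/(10\ln(1/\min\{q,1-q\}))$. For each of the two signs we grow a path from $u$ to level $k$, using one pool per level. At each step, select the first unit of the pool whose edge to the current unit is kept, among the examples in $K$, by exactly those of the given sign. Conditionally on the earlier steps, the candidates succeed independently, each with probability at least $\min\{q,1-q\}^{|K|}\ge m^{-1/10}$. A step thus fails with probability at most $\exp(-m^{1/10})$.

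Give the two edges entering $u$ the weights $\pm B/2$, according to their signs, and give the other path edges the weight $B$. All other weights entering $u$ or a path unit at a level less than $k$ are zero. Since $B>1$, there is $\sigma_*\in(0,\sigma(q)]$ with $\sigma(B\sigma_*)\ge\sigma_*$. For $i\in K$, every unit on the path of sign $\epsilon_i$ below $u$ outputs at least $\sigma_*$, and the other path is cut. Hence (b) holds with $\theta_0=\sigma(B\sigma_*/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
The upper bound is Theorem~\ref{thm:upper}. Choose an integer $C_1\ge1$ such that $2q^{C_1}\Lambda+1\le c_0\ln m$ for all $m\ge m_0$. Use the tree with
\[
s=\min\{k-1,\,k_*+C_1\},\qquad P_j=2^{\lceil(3j/2)\log_2B\rceil}.
\]
Then $t-1\le s\le t+C_1$ and $P_s\le Cn^{3b/2}\le Cm^{3/4}$. For $m_0$ large, the tree fits in the network, and every level can be split into $2P_s$ pools of at least $m^{1/5}$ units.

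Consider the light leaves $v$ with $K_v\ne\emptyset$. If $s=k-1$, apply Lemma~\ref{lem:leaf}(a) to each of them, noting that $|K_v|\le n\le\sqrt m$ and $|K_v|\le Cnq^t$. Otherwise $s=k_*+C_1$, so $|K_v|\le c_0\ln m$, and we apply Lemma~\ref{lem:leaf}(b) with separate pools for separate leaves. Since $\Lambda/(nq^t)<1/q$, in both cases the leaf attains a margin of $c\sqrt{\Lambda/(nq^t)}$ on $K_v$ with conditional probability at least $1/2$. Give zero weights to the leaves that fail and to all remaining leaves. By Eq.~\ref{eq:light}, Lemma~\ref{lem:tree} applies with $\alpha=1/4$ and every $\theta\le c\sqrt{\Lambda/(nq^t)}$.

From $P_a/P_j\le2B^{-3(j-a)/2}$ we get $\gamma_j\le2\theta\sum_{a\le j}\beta^aB^{-(j-a)/2}$. Young's convolution inequality gives $\sum_{j\le s}\gamma_j^2\le C\theta^2\sum_{a=0}^s\beta^{2a}$. Thus $\Rad\ge\theta\beta^s/8$ for
\[
\theta=c\min\Big\{\sqrt{\Lambda/(nq^t)},\ \Big(\sum_{a=0}^s\beta^{2a}\Big)^{-1/2}\Big\}.
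\]
Multiplied by $\beta^s$, the first entry has order $(B\sqrt q)^t\sqrt{\Lambda/n}$. For $\beta\ge1$, the second entry multiplied by $\beta^s$ has order $\omega_t$. For $\beta<1$, the second entry is at least a constant while the first is at most a constant, so the first determines the order. In every case $\Rad\ge c\,\Phi$.
\end{proof}

\subsection{Wide Tanh Network at and above the Critical Norm}
With more width, the leading constants can be identified.
\begin{thm}\label{thm:sharp}
Let $\sigma=\tanh$, and let $n\to\infty$ with $(\ln n)^2\le\ln m\le n^{o(1)}$ and $\log_{1/q}n\le k\le\exp(m^{1/20})$. If $\beta=1$, then
\[
\Rad(n,k,m)=(1+o(1))\sqrt{\frac{3\ln(1/q)}{2\ln n}} .
\]
If $\beta>1$, then $\Rad(n,k,m)$ tends to the positive root $z_\beta$ of $z=\beta\tanh z$.
\end{thm}
The case $\beta=1$ arises naturally. Start with weights of norm at most one, and multiply the kept hidden activations by $1/q$, as the usual implementation of dropout does. This is our class with $B=1/q$. Without dropout, contraction bounds the complexity of the unit-norm class by $n^{-1/2}$ at every depth and width, because $\tanh$ is odd. In the regime of the theorem, dropout raises it to order $(\ln n)^{-1/2}$.

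\begin{proof}
Here $k\ge k_*$ and $k_*\sim\log_{1/q}n$. For $\beta=1$, the upper bound is Eq.~\ref{eq:crit} with $\kappa_0=2/3$ and $s=k_*-\lceil\sqrt{k_*}\rceil$. For $\beta>1$, apply Eq.~\ref{eq:mf} with $\phi=\tanh$, starting from $\mu_s\le1$ at a fixed level $s$. It bounds $\limsup\Rad$ by the $(s-1)$th iterate of $z\mapsto\beta\tanh z$ at the point $\beta$. These iterates tend to $z_\beta$.

For the lower bounds, use the constant-input network and the tree with
\[
s=\lfloor\log_{1/q}n\rfloor-1,\qquad D=\lceil(\ln n)^7\rceil,\qquad P_j=D^j .
\]
Since $\ln P_s=O(\ln n\ln\ln n)=o(\ln m)$, every leaf can have its own pools. Put $\eta=(\ln n)^{-2}$. The following events hold together with probability $1-o(1)$.
\begin{itemize}
\item Every leaf has $|K_v|\le c_0\ln m$. Indeed, $nq^s\le q^{-2}$, so a given leaf fails with probability at most $(C/\ln m)^{c_0\ln m}\le m^{-2}$.
\item Every leaf attains $\epsilon_ih_v(i)\ge\theta_0$ on $K_v$, by Lemma~\ref{lem:leaf}(b).
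\item For every example, every internal node keeps at least $(1-\eta)qD$ of the edges from its children. By Hoeffding's inequality this fails with probability at most $nD^s\exp(-2q^2\eta^2D)=o(1)$.
\end{itemize}
Let $\beta'=(1-\eta)\beta$, $y_0=\theta_0$ and $y_j=\tanh(\beta'y_{j-1})$. By induction on $j<s$, a node $u$ of height $j$ whose path to the root is kept by example $i$ has $\epsilon_ih_u(i)\ge y_j$. Hence $\epsilon_if(i)\ge\beta'y_{s-1}$ for every $i$. Using the zero network when one of the events fails, we get $\Rad\ge(1-o(1))\beta'y_{s-1}$.

If $\beta=1$, concavity gives $y_j\ge(1-\eta)^j\tanh^{\circ j}(\theta_0)$, where $\tanh^{\circ j}$ is the $j$th iterate. We have $\eta s\to0$. We also have $\tanh^{\circ j}(\theta_0)\sim\sqrt{3/(2j)}$, because $(\tanh z)^{-2}-z^{-2}\to2/3$ as $z\to0$. This proves the first claim. If $\beta>1$, fix $\beta''\in(1,\beta)$. Eventually $\beta'\ge\beta''$, so monotonicity gives $\liminf\Rad\ge z_{\beta''}$. Now let $\beta''\uparrow\beta$.
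\end{proof}

\subsection{Network of Arbitrary Width}
We finally consider $q^{-1/2}<B<q^{-1}$, the range between the threshold of Eq.~\ref{eq:GZ} and the critical norm. No restriction on the width or the depth is needed here.
\begin{thm}\label{thm:width}
Let $1/2<b<1$, $n\ge2$ and $m\ge1$. Put $\bar m=\min\{m,n^b\}$ and $U=(\bar m^{2b-1}/n)^{1/(2b+1)}$. Then
\[
\frac{c\,U}{\sqrt{\ln n}}\le\sup_{k\ge1}\Rad(n,k,m)\le C\,U\ln^3(2mn).
\]
\end{thm}
For example, $b=3/4$ gives the rate $n^{-2/5}$ at bounded width and $n^{-1/4}$ at width $n^{3/4}$, up to logarithms. At a fixed depth, the width costs at most a factor $\sqrt{\Lambda}$ by Theorem~\ref{thm:upper}. Uniformly over all depths, its cost is polynomial until $m$ reaches $n^b$.

The upper bound treats the levels near the output by contraction and the others by a layerwise cover, built with the sparsification methods of \cite{Zha02,BFT17}. Covering errors can be amplified along paths chosen to suit the observed masks. To control them, we dominate the errors by a second network and sparsify that network as well.

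\begin{proof}
Let $\tau=(\bar m^2n)^{1/(2b+1)}\in(1,n]$, $\eta=\sqrt{\tau/n}\in(n^{-1/2},1]$ and $s=\lceil\log_{1/q}\tau\rceil$. Then $1\le s\le C\ln n$, and direct calculation gives
\begin{equation}\label{eq:scales}
\begin{gathered}
q\eta^{-2}<nq^s\le\eta^{-2},\qquad \bar m\le\eta B^s\le B\bar m,\\
nU=\bar m\eta^{-2}\asymp n\eta\beta^s\asymp B^s\sqrt{nq^s}.
\end{gathered}
\end{equation}

\emph{Lower bound.} Take $k=s$, and let $P_j$ be the largest power of two not exceeding $\max\{1,\eta B^{j-1}\}$. Then $P_0=1$ and $P_s\le m$. Let $\mathcal D$ be uniform on the coordinate vectors of $\mathbb R^{n^2}$, so that the inputs are distinct with probability at least $1/2$. If they are distinct and the leaf $v$ is light, set
\[
\w_v=\frac{\eta}{\sqrt3}\sum_{i\in K_v}\epsilon_i\x_i ,
\]
and otherwise set $\w_v=0$. A light leaf has $|K_v|\le3\eta^{-2}$, so $\|\w_v\|\le1$. In the first case, for $i\in K_v$, the value $\epsilon_ih_v(i)$ is $\sigma(\eta/\sqrt3)$ times an input mask, which is $\mathrm{Bern}(q)$ and independent of $K_v$. By Eq.~\ref{eq:light}, Lemma~\ref{lem:tree} applies with $\alpha=q/4$ and every $\theta\le c\eta$.

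We have $P_j\ge\eta B^{j-1}/2$ and $\sum_aq^aP_a\le\sum_a(q^a+\beta^a)\le C$, so $\gamma_j\le C\theta/\eta$. The choice $\theta=c\eta/\sqrt s$ gives $\Rad\ge c\eta\beta^s/\sqrt s\ge cU/\sqrt{\ln n}$.

\emph{Upper bound.} Write $L=\ln(2mn)$. If $m\ge n^b$, then $U=n^{b-1}$, and $\Rad\le C(\Lambda/n)^{1-b}$ by Theorem~\ref{thm:upper}, or by $|f|\le B$ when $n\le\Lambda$. If $k\le s$, then Eqs.~\ref{eq:full} and \ref{eq:scales} give $\Rad\le CU\Lambda$, since $B\sqrt q>1$. So assume that $m<n^b$ and $k>s$.

Call the weights of the units at levels $0,\ldots,s-1$ the \emph{top} weights, and the others the \emph{bottom} weights. From now on $\sup_\w$ ranges over top weights. For an array $g\in[-1,1]^{m\times n}$, let $F_i(\w,g)$ be the output on example $i$ when the outputs at level $s$ are replaced by $g_v(i)$.

\emph{Step 1: the top levels.} Condition on the inputs and masks, and define
\[
T=\sup_gE_\epsilon\sup_\w\sum_i\epsilon_iF_i(\w,g).
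\]
Fix $g$. For a path $\pi$ from a unit $u$ at level $a\le s$ to the output, let $K_\pi$ be the set of examples that keep it. Let $N_a$ be the maximum of $|K_\pi|$, and $T_a$ the maximum of $E_\epsilon\sup_\w\sum_{i\in K_\pi}\epsilon_ih_u(i)$, over the $m^a$ such paths. Then $T_s=0$. Contraction and Lemma~\ref{lem:max}(c) give $T_{a-1}\le B(T_a+C\sqrt{N_a\Lambda})$. Hence $T\le C\sum_{a=1}^sB^a\sqrt{N_a\Lambda}$. By Lemma~\ref{lem:max}(a) and $nq^a\ge q$,
\[
EN_a\le\big(\sqrt{nq^a}+\sqrt{a\Lambda}\big)^2\le CL^2nq^a .
\]
Summing the geometric series with ratio $B\sqrt q>1$ gives
\begin{equation}\label{eq:T}
ET\le CL^{3/2}B^s\sqrt{nq^s}\le CnUL^{3/2}.
\end{equation}

\emph{Step 2: the bottom levels.} Let $\eta/2\le\delta\le1$ and $H_\delta=Cm\delta^{-2}L^3=CnU(\eta/\delta)^2L^3$. We construct two families, each of size at most $\exp(H_\delta)$. The family $\mathcal G_\delta$ consists of arrays in $[-1,1]^{m\times n}$ and may depend on the inputs and masks. The family $\mathcal E_\delta$ is nonrandom and consists of $[0,1]^m$-valued functions of one example's masks below level $s$. They will satisfy:
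\begin{enumerate}
\item[(i)] $Ee_v\le C\delta$ for every $e\in\mathcal E_\delta$ and every $v$;
\item[(ii)] for all bottom weights there are $g\in\mathcal G_\delta$ and $e\in\mathcal E_\delta$ with $|h_v(i)-g_v(i)|\le2e_v(i)$ for all $i$ and all $v$ at level $s$.
\end{enumerate}

Let $J=\lceil\log_{1/\beta}n\rceil$. If $k\ge s+J$, start at level $s+J$ with $g=0$ and $e=1$. Otherwise start at level $k$ with $e=\delta$ and $g_u(i)=\sigma(\langle\hat\w_u,\y_i\rangle)$, where $\y_i=\rr_u(i)\odot\x_i$ is the masked input of $u$ and $\hat\w_u$ comes from the perceptron rule. That is, begin with $\hat\w_u=0$, and while some $i$ has $|\langle\w_u-\hat\w_u,\y_i\rangle|>\delta$, add $\pm\delta\y_i$ with the sign of this inner product. Each step lowers $\|\w_u-\hat\w_u\|^2$ by at least $\delta^2$. The rule thus stops within $\delta^{-2}$ steps and has at most $(2n+1)^{1/\delta^2}$ outcomes per unit. In both cases the inequality in (ii) holds at the starting level.

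To move one level towards the output, we use Maurey's sampling argument. Call a vector \emph{sparse} if it is an average of $S=\lceil2B^2\delta^{-2}\ln(4n)\rceil$ vectors, each equal to zero or to $\pm B$ times a coordinate vector of $\mathbb R^m$. Given a vector of $L_1$-norm at most $B$ and $n$ test vectors in $[-1,1]^m$, Hoeffding's inequality and a union bound provide a sparse vector that reproduces all $n$ inner products within $\delta$. It can be taken nonnegative if the given vector is nonnegative.

For a unit $u$, approximate $\w_u$ in this way by $\hat\w_u$ on the test vectors $\rr_u(i)\odot g(i)$. Approximate the entrywise absolute value $|\w_u|$ by a sparse $\mathbf p_u\ge0$ on the test vectors $\rr_u(i)\odot e(i)$. Set
\[
g_u(i)=\sigma(\langle\hat\w_u,\rr_u(i)\odot g(i)\rangle),\qquad
e_u=\min\{1,\langle\mathbf p_u,\rr_u\odot e\rangle+2\delta\}.
\]
On every example,
\[
|h_u-g_u|\le2\langle|\w_u|,\rr_u\odot e\rangle+\delta\le2\langle\mathbf p_u,\rr_u\odot e\rangle+3\delta ,
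\]
and $|h_u-g_u|\le2$. So the inequality in (ii) propagates, and we reach level $s$ in at most $J$ steps.

Let $\mathcal G_\delta$ and $\mathcal E_\delta$ contain the results of these recursions for \emph{all} choices of perceptron outcomes, sparse $\hat\w_u$ and nonnegative sparse $\mathbf p_u$. Each family has at most $(2n+1)^{m/\delta^2}(2m+1)^{SmJ}\le\exp(H_\delta)$ members, and $\mathcal E_\delta$ is nonrandom. For a fixed member, independence between levels gives $Ee_u\le\beta\max_vEe_v+2\delta$. At level $s$ we therefore have $Ee_v\le\beta^J+\delta+2\delta/(1-\beta)\le C\delta$, since $\beta^J\le1/n\le2\delta$. This proves (i).

\emph{Step 3: the error at the output.} Let $F_i^+$ be the top network with the activation $z\mapsto\min\{1,|z|\}$. For $g,e$ as in (ii), induction over the top levels gives $|F_i(\w,h)-F_i(\w,g)|\le2F_i^+(|\w|,e)$. Thus, for all top weights,
\[
\sum_i|F_i(\w,h)-F_i(\w,g)|\le\Delta_\delta:=2\max_{e\in\mathcal E_\delta}\sup_\w\sum_i|F_i^+(\w,e)| .
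\]
For a fixed $e$, Lemma~\ref{lem:mass} and (i) bound the mean of the supremum by $CB^s(nq^s\delta+\Lambda)$. Apply Lemma~\ref{lem:max}(a) to the functions $|F^+|/B$, and use Eq.~\ref{eq:scales} and $\delta\ge\eta/2$. This gives
\begin{equation}\label{eq:Delta}
E\Delta_\delta\le C\big(n\beta^s\delta+B^s\Lambda+H_\delta\big)\le CnU(\delta/\eta)L^3 .
\end{equation}

\emph{Step 4: chaining.} Let $\delta_l=2^{-l}$ for $0\le l\le l_*$, where $\eta/2<\delta_{l_*}\le\eta$. Then $l_*\le CL$. At $\delta_0=1$ use the families $\{0\}$ and $\{1\}$, which also satisfy (i) and (ii). Condition on the inputs and masks, and assign to each choice of bottom weights its arrays $g^l\in\mathcal G_{\delta_l}$ from (ii). This assignment does not involve the signs. Since $F(\w,0)=0$,
\[
F(\w,h)=\big(F(\w,h)-F(\w,g^{l_*})\big)+\sum_{l=1}^{l_*}\big(F(\w,g^l)-F(\w,g^{l-1})\big).
\]
The first difference has $L_1$-norm at most $\Delta_{\delta_{l_*}}$. For each $l$, at most $\exp(2H_{\delta_l})$ pairs $(g^l,g^{l-1})$ occur. For such a pair and any top weights, the increment has entries bounded by $2B$ and $L_1$-norm at most $\Delta_{\delta_l}+\Delta_{\delta_{l-1}}$. Its squared Euclidean norm is at most the product of these two bounds. The expected supremum of its Rademacher sum over the top weights is at most $2T$. By Lemma~\ref{lem:max}(c), $n$ times the empirical Rademacher complexity is at most
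\[
\Delta_{\delta_{l_*}}+\sum_{l=1}^{l_*}\Big(2T+C\sqrt{(\Delta_{\delta_l}+\Delta_{\delta_{l-1}})H_{\delta_l}}\Big).
\]
Take expectations, and use Jensen's inequality with Eqs.~\ref{eq:T} and \ref{eq:Delta}:
\[
\Rad(n,k,m)\le CU\Big(L^3+L^{5/2}+L^3\sum_{l=1}^{l_*}\sqrt{\eta/\delta_l}\Big)\le CUL^3 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}
For bias-free sigmoidal networks with $B>1$, dropout controls the Rademacher complexity uniformly in the depth up to the norm $B=1/q$. In the wide networks of Theorem~\ref{thm:wide} this threshold is exact, and the complexity stops changing in order after logarithmically many layers. For $q^{-1/2}<B<q^{-1}$, we determined the depth-independent rate at every width up to logarithmic factors. The rates of narrow networks with $qB\ge1$ remain open, as do the exact logarithmic factors in Theorem~\ref{thm:width}. Our lower bounds concern weights fitted to a fixed sample of masks, as in the empirical risk of \cite{GZ16}. It would be interesting to know whether gradient methods fit the masks to a comparable extent.

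\end{document}
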